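# Scalability of Adaptive Event-based Distributed Optimization with Random Nonconvex Costs: Size-independent Bounds and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies whether an adaptive event-based algorithm that needs no global information also keeps its performance as the network grows. The graph is undirected, connected and of bounded degree. The local costs are random and possibly nonconvex, with uniformly Lipschitz gradients, and the average cost of a group $S$ fails to be $\mu$-strongly convex with probability $O(|S|^{-q})$. Suppose that $q>4$ and that second-moment and orthogonality conditions hold for the data. On the event that the global average is $\mu$-strongly convex, we prove that the edge-adaptive algorithm of Wu, Li, Ding and Li converges to the exact minimizer, with mean-square gain $O(1)$ and time-averaged mean-square error $O(T^{-1/2})$. The constants are independent of the number $N$ of agents and of the algebraic connectivity. An added local waiting rule makes the mean broadcast rate $O(1)$ as well. The exponent is sharp for the gains: on $D$-dimensional grids, they are uniformly bounded in mean square over this class if and only if $q>4/D$. In contrast, every fixed linear first-order algorithm built from the Laplacian, if stable and exact for identical convex quadratics, diverges with probability $1-e^{-\Omega(N)}$ on grids and bounded-degree planar graphs for independent quadratic costs of which an arbitrarily small fraction is slightly concave.

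**Index Terms**—Distributed optimization, event-triggered control, adaptive control, scalability, nonconvex local costs.

## I. INTRODUCTION

In the distributed optimization problem (DOP), a network of agents minimizes a sum of private cost functions through local communication. The problem arises in learning, estimation and power dispatch, where the network may be very large and its size unknown to the agents. This paper concerns the case where the sum is strongly convex but the individual costs need not be convex.

Besides discrete-time methods such as [1], continuous-time algorithms with integral feedback are well developed [2], and event-triggered algorithms are given in [3], [4]. Their parameters must satisfy conditions that involve global quantities. Adaptive coupling gains, used for consensus in [5], were brought to the DOP to remove this requirement [6], [7]. Wu, Li, Ding and Li [8] combine one adaptive gain per edge with event-triggered broadcasts and allow nonconvex local costs. Recent parameter-free discrete-time methods [9], [10] have a similar aim for convex local costs.

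These adaptive designs can be *implemented* on a network of any size, which is the sense in which [8] is scalable. This does not show that they *perform* acceptably on a large network. The usual Lyapunov analysis compares each gain with a constant that grows with the inverse algebraic connectivity, and thus at least like $N^2$ on a ring. Gains, message rates and transients could therefore all deteriorate with $N$. Such deterioration does occur elsewhere: fixed-gain high-order consensus loses stability on large networks [11]. Bounds that avoid the spectral gap are known for averaging [12] and for stochastic gradient descent with convex objectives [13]. To our knowledge, no size-independent bounds are known for adaptive gains or event rates with nonconvex local costs.

Nonconvexity creates a specific obstacle. A large random network contains large regions in which all agents have concave costs, and these regions are unstable unless they are strongly coupled. This paper determines when adaptation overcomes the obstacle at bounded average cost.

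1. On bounded-degree graphs, under the statistical Assumption 2 with $q>4$, the algorithm of [8] has size-independent gain and error bounds whenever the global average cost is $\mu$-strongly convex. With a waiting rule, it also has a size-independent mean broadcast rate (Theorem 2).
2. On $D$-dimensional grids, $q>4/D$ suffices. At $q=4/D$ the gain bound fails, even for stabilizing constant gains chosen with full knowledge of the costs (Theorem 3).
3. On grids and bounded-degree planar graphs, no fixed linear algorithm of a broad class, which includes gradient tracking and EXTRA, remains stable as the network grows (Theorem 4).

The adaptive law thus achieves something that no size-independent tuning of those algorithms can.

Section II describes the model. Section III contains the results and proofs. Section IV gives analytical examples, and Section V concludes.

## II. PROBLEM FORMULATION

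Each of $N\ge2$ agents has a continuously differentiable cost $f_i:\mathbf R^n\to\mathbf R$. The agents are to solve

$$\min_{s\in\mathbf R^n}\ \sum_{i=1}^Nf_i(s).\tag{1}$$

For a stacked vector $x\in\mathbf R^{Nn}$, write $f(x)=\sum_if_i(x_i)$. The Euclidean norm is denoted by $\|\cdot\|$.

*Assumption 1:* The graph $\mathcal G=(\mathcal V,\mathcal E)$ is undirected and connected, with unit edge weights and degrees at most $\Delta$.

Let $\mathcal N_i$ be the neighbor set of agent $i$ and $B$ an oriented incidence matrix. The Laplacian $\mathcal L=BB^T$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. For $b\in\mathbf R^{\mathcal E}_{\ge0}$, put $\mathcal L_b=B\operatorname{diag}(b)B^T$ and $\|h\|_b^2=\sum_{l\in\mathcal E}b_l\|h_l\|^2$. Kronecker factors $I_n$ are omitted. A *$D$-grid* is the nearest-neighbor graph on $\{1,\dots,\ell\}^D$, where $\ell$ is a power of two.

Fix $\mu>0$. A nonempty set $S\subseteq\mathcal V$ is called *good* if $|S|^{-1}\sum_{i\in S}f_i$ is $\mu$-strongly convex.

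*Assumption 2:* The costs and initial states are random. There are constants $M\ge\mu$ and $K,q,\varsigma>0$, and a deterministic point $s^\circ$, such that:

i) each $\nabla f_i$ is $M$-Lipschitz on $\mathbf R^n$;

ii) $\mathbb P\{S\text{ is not good}\}\le K|S|^{-q}$ for each nonempty $S\subseteq\mathcal V$;

iii) $\mathbb E\|x_i(0)-s^\circ\|^2\le\varsigma^2$, $\mathbb E\|\nabla f_i(s^\circ)\|^2\le\varsigma^2$, and $\mathbb E[\nabla f_i(s^\circ)^T\nabla f_j(s^\circ)]=0$ for $i\ne j$.

The agents know none of these quantities, and their costs need not be independent. Let $\mathcal A$ be the event that $\mathcal V$ is good, so that $\mathbb P(\mathcal A)\ge1-KN^{-q}$. Write $\mathbb E_{\mathcal A}[\,\cdot\,]=\mathbb E[\,\cdot\,\mathbf 1_{\mathcal A}]$. When (1) has a unique solution $s^*$, put $x^*=\mathbf 1_N\otimes s^*$.

The following graph property goes back to Sekanina [14].

*Lemma 1:* Under Assumption 1, the agents can be numbered so that each $i<N$ is joined to $i+1$ by a walk of length at most three, and these walks together use each edge at most twice. Moreover, $\lambda_j\ge\frac23(j-1)^2/N^2$.

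*Proof 1:* Take a depth-first tour of a rooted spanning tree, with positions $0,\dots,2N-2$. Mark the first visit to each vertex of even depth and the last visit to each vertex of odd depth. The step from position $2h-1$ to $2h$ goes from odd to even depth. If it descends, position $2h$ is marked, and otherwise position $2h-1$ is marked. Consecutive marks are therefore at most three steps apart. Number the agents in the order of the marks.

It follows that $\sum_{i<N}\|x_{i+1}-x_i\|^2\le6x^T\mathcal Lx$. Comparison with the path Laplacian gives $6\lambda_j\ge4\sin^2\frac{\pi(j-1)}{2N}\ge4(j-1)^2/N^2$. ∎

Our objective is to bound the gains, the broadcast rates and the errors, averaged over the network, independently of $N$ and $\lambda_2$.

## III. MAIN RESULTS

We consider the dynamics of [8], with an unknown disturbance $d\in L^2(0,\infty)$ added:

$$\begin{aligned}\dot x_i&=-\nabla f_i(x_i)-\sum_{j\in\mathcal N_i}c_{ij}(\tilde x_i-\tilde x_j)-v_i+d_i,\\ \dot v_i&=\sum_{j\in\mathcal N_i}c_{ij}(\tilde x_i-\tilde x_j),\\ \dot c_{ij}&=k\|\tilde x_i-\tilde x_j\|^2.\end{aligned}\tag{2}$$

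Here $k>0$, $v_i(0)=0$ and $c_{ij}(0)=c_0>0$. Agent $i$ broadcasts at times $0=t_0^i<t_1^i<\cdots$, and $\tilde x_i(t)=x_i(t_h^i)$ on $[t_h^i,t_{h+1}^i)$. Define

$$e_i=\tilde x_i-x_i,\qquad w_i=\sum_{j\in\mathcal N_i}(1+\sigma c_{ij}),\qquad\kappa_i(t)=1+\int_0^tw_i\|e_i\|^2.$$

The instant $t_{h+1}^i$ is the first time after $t_h^i$ at which both of the following hold:

$$w_i\|e_i\|^2\ge\frac14\sum_{j\in\mathcal N_i}\|\tilde x_i-\tilde x_j\|^2+\theta e^{-\nu t},\tag{3}$$

$$(t-t_h^i)\,w_i\kappa_i\ge\tau.\tag{4}$$

The design constants satisfy $\sigma,\nu>0$, $\theta,\tau\ge0$ and $\theta+\tau>0$, and are otherwise arbitrary. All agents that meet the rule broadcast together, after which the rule is checked again.

For $\tau=0$ this is the triggering rule of [8], in the form used in its proofs. Condition (4) is an adaptive version of time regularization [15] and uses only local data. For $\theta=0$ the whole algorithm is time-invariant.

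Put $\delta=B^T\tilde x$ and $\varepsilon=B^Te$, and let $c\delta$ have entries $c_l\delta_l$. Then (2) reads

$$\dot x=-\nabla f(x)-u-v+d,\qquad\dot v=u=B(c\delta),\qquad\dot c_l=k\|\delta_l\|^2.\tag{5}$$

We first describe where in the network strong coupling is needed.

*Definition 1:* A vector $b\in\mathbf R^{\mathcal E}_{\ge0}$ is an *$(m,\Lambda)$-certificate* if there is an $m$-strongly convex function $\Phi:\mathbf R^{Nn}\to\mathbf R$, $m>0$, with $\Lambda$-Lipschitz gradient such that

$$\|\nabla f(x)-\nabla\Phi(x)\|^2\le x^T\mathcal L_bx\quad\text{for all }x.\tag{6}$$

Certificates are used only in the analysis. By (6), $\nabla f=\nabla\Phi$ on consensus vectors, so (1) has a unique solution whenever a certificate exists. The first theorem is deterministic.

*Theorem 1:* Let Assumption 1 hold, let the gradients $\nabla f_i$ be Lipschitz, and let $b$ be an $(m,\Lambda)$-certificate. Put $g=\nabla f(x^*)$ and

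$$\Xi=N+\|b\|^2+\|x(0)-x^*\|^2+\|g\|^2+\int_0^\infty\|d\|^2.$$

Then the solution of (2)–(4) exists for all time, has no Zeno behavior, and satisfies $x(t)\to x^*$. Moreover, for all $T>0$,

$$\|c(\infty)\|^2+\|\kappa(\infty)\|^2\le C\Xi,\tag{7}$$

$$\int_0^T\|x-x^*\|^2\le C\Xi+CT\,g^T(I+T\mathcal L)^{-1}g.\tag{8}$$

If $\tau>0$, all inter-event times of agent $i$ are at least $\tau_i=\tau/(w_i(\infty)\kappa_i(\infty))$, and $\sum_i\tau_i^{-1}\le C\Xi$. The constant $C$ depends only on $m$, $\Lambda$, $\Delta$ and the design constants.

*Proof 2:* Translate so that $x^*=0$. Then $\nabla\Phi(0)=g$. The value of $C$ may change from line to line. An agent cannot broadcast twice at one instant, since $\theta+\tau>0$. Hence the solution exists up to a maximal time $t_{\max}$, which can be finite only if the state is unbounded or events accumulate. Let $t<t_{\max}$.

*Step 1: Sampling errors.* Let $X_i(t)=\int_0^t\|\dot x_i\|^2/w_i$ and $X=\sum_iX_i$. Let $Y_i(t)$ be the integral of $w_i\|e_i\|^2$ over the times in $[0,t]$ at which (4) fails. At such a time $t'\in(t_h^i,t_{h+1}^i)$, we have $Y_i\le\kappa_i<\tau/((t'-t_h^i)w_i)$. Since $w_i$ is nondecreasing,

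$$Y_i^2\dot Y_i\le\frac{\tau^2\|e_i\|^2}{(t'-t_h^i)^2w_i}\le\tau^2\left(\frac1{t'-t_h^i}\int_{t_h^i}^{t'}\frac{\|\dot x_i\|}{\sqrt{w_i}}\right)^2.$$

By Hardy's inequality, the running average of a function has at most twice its $L^2$ norm. Applying this on each inter-event interval gives $Y_i^3\le12\tau^2X_i$.

At almost every other time, (3) fails. Therefore

$$\kappa_i\le1+Y_i+\frac1{4k}\sum_{j\in\mathcal N_i}c_{ij}+\frac\theta\nu.$$

Using $Y_i^2\le1+Y_i^3$, we obtain

$$\|\kappa\|^2\le C(N+\|c\|^2+X).\tag{9}$$

*Step 2: A dissipation inequality.* Let $a=\min\{1,m/2\}$. Introduce the auxiliary variables

$$\dot\eta=-a\eta+c\delta,\qquad\eta(0)=0,$$

$$z=ax+v-(1-a)B\eta,\qquad y=\nabla f(x)-ax+z-d.$$

Substitution into (5) gives

$$\dot z=-ay,\qquad\dot x=-y-B\big(c\delta+(1-a)\eta\big).\tag{10}$$

The function $\Psi=\Phi-\frac a2\|\cdot\|^2$ is $\frac m2$-strongly convex, its gradient is $\Lambda$-Lipschitz, and $\nabla\Psi(0)=g$. Let $\Psi^*$ be its convex conjugate and put $R(z)=\Psi^*(-z)+\Psi(0)$. The quadratic bounds on $\Psi$ at the origin give

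$$\frac{\|z+g\|^2}{2\Lambda}\le R(z)\le\frac{\|z+g\|^2}m.\tag{11}$$

Define $\xi$ by $\nabla\Psi(\xi)=-z$, and put $r=\nabla f(x)-\nabla\Phi(x)-d$. Then $\nabla R(z)=-\xi$ and $y=\nabla\Psi(x)-\nabla\Psi(\xi)+r$. Consequently,

$$-(x-\xi)^Ty\le-\frac m4\|x-\xi\|^2+\frac{\|r\|^2}m,\qquad\|y\|^2\le2\Lambda^2\|x-\xi\|^2+2\|r\|^2.\tag{12}$$

Take the Lyapunov function

$$V=\frac12\|x\|^2+\frac1aR(z)+\frac{1-a}2\|\eta\|_{1/c}^2.$$

The gains are nondecreasing, so the terms of $\dot V$ containing $\dot c$ are nonpositive. Using (10), $B^Tx=\delta-\varepsilon$ and Young's inequality,

$$\begin{aligned}\dot V&\le-(x-\xi)^Ty-\|\delta\|_c^2+\varepsilon^T(c\delta)+(1-a)\big(\varepsilon^T\eta-a\|\eta\|_{1/c}^2\big)\\&\le-(x-\xi)^Ty-\frac12\|\delta\|_c^2-\frac{a(1-a)}2\|\eta\|_{1/c}^2+\frac1{2a}\|\varepsilon\|_c^2.\end{aligned}$$

Set

$$W=\|y\|^2+\|\delta\|_c^2+(1-a)\|\eta\|_{1/c}^2,\qquad P=\|r\|^2+\|\varepsilon\|_c^2+\|e\|^2,$$

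and $Z(t)=V(t)+\int_0^tW$. By (11), $V(0)\le C\Xi$. Integrating and using (12) yields

$$Z(t)\le C\Xi+C\int_0^tP.\tag{13}$$

*Step 3: Closing the estimate.* The adaptive law gives

$$\|c\|^2=|\mathcal E|c_0^2+2k\int_0^t\|\delta\|_c^2\le C(N+Z).$$

For any edge vector $h$, the Cauchy–Schwarz inequality gives $\sum_i\|(Bh)_i\|^2/w_i\le\frac2\sigma\|h\|_{1/c}^2$. Since $w_i\ge1$, (10) implies $X\le CZ$. Thus, by (9),

$$\|c\|^2+\|\kappa\|^2\le C(N+Z).\tag{14}$$

Next, $\int_0^t(\|\varepsilon\|_c^2+\|e\|^2)\le C\sum_i\kappa_i\le C\sqrt N\|\kappa\|$. Also,

$$\int_0^tx^T\mathcal L_bx\le2\int_0^t\big(\|\delta\|_b^2+\|\varepsilon\|_b^2\big)\le\frac2k\sum_lb_lc_l+4\sum_i\kappa_i\sum_{j\in\mathcal N_i}b_{ij}.$$

Combining these bounds with (6) and (14) gives

$$\int_0^tP\le C\Xi+C\big(\sqrt N+\|b\|\big)\big(\|c\|+\|\kappa\|\big)\le C\Xi+C\sqrt{\Xi Z}.$$

In view of (13), we conclude that, uniformly in $t<t_{\max}$,

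$$Z(t)+X(t)+\int_0^tP\le C\Xi.\tag{15}$$

By (11), (14) and (15), the variables $x,c,\kappa,z,(1-a)\eta$ and $v$ are bounded, and $\dot x$ is square integrable. If $\tau>0$, (4) bounds the inter-event times from below. If $\tau=0$, an event at time $t_{h+1}^i\le T$ requires

$$\theta e^{-\nu T}\le(\sup w_i)\,(t_{h+1}^i-t_h^i)\int_0^{t_{\max}}\|\dot x_i\|^2.$$

In both cases events cannot accumulate in finite time, so $t_{\max}=\infty$. Now (7) follows from (14). For $\tau>0$ we also get $\sum_i\tau_i^{-1}\le\|w(\infty)\|\|\kappa(\infty)\|/\tau\le C\Xi$.

*Step 4: Accuracy.* Let $\pi(t)=\int_0^tc\delta$, so that $v=B\pi$. Fix $T$ and put

$$\rho=(I+T\mathcal L)^{-1}g,\qquad\pi^\circ=-TB^T\rho.$$

Then $g+B\pi^\circ=\rho$ and

$$\|\pi^\circ\|^2+T\|\rho\|^2=Tg^T(I+T\mathcal L)^{-1}g.\tag{16}$$

Consider $U=\frac12\|x\|^2+\frac12\|\pi-\pi^\circ\|_{1/c}^2$, and write

$$\psi=\nabla f(x)-d+B\pi^\circ=\nabla\Phi(x)-\nabla\Phi(0)+r+\rho.$$

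We have $v-B\pi^\circ=y+(1-a)B\eta-\psi$ and $-x^Tu\le\frac14\|\varepsilon\|_c^2$. Using $\dot c\ge0$ again,

$$\begin{aligned}\dot U&\le x^T\dot x+(v-B\pi^\circ)^T(x+e)\\&=-(x+e)^T\psi-x^Tu+y^Te+(1-a)\eta^T\varepsilon\\&\le-\frac m2\|x\|^2+C\big(W+P+\|\rho\|^2\big).\end{aligned}$$

Integration over $[0,T]$, with (15) and (16), proves (8).

Finally, $\sum_ig_i=0$, so (16) is at most $\|g\|^2/\lambda_2$ for all $T$. Thus both $x$ and $\dot x$ belong to $L^2(0,\infty)$, and $x(t)\to0$. ∎

*Remark 1:* The filter $\eta$ is a dynamic multiplier in the spirit of absolute stability theory [16]. Together with the conjugate function $R$, it keeps $V(0)$ free of $\lambda_2$. We do not use the convergence argument of [8], which selects a constant from a lower bound on the disagreement that is not uniform in time. Our assumptions of globally Lipschitz gradients and a strongly convex sum are stronger than those stated there.

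We now construct small certificates. The next lemma uses the conjugation technique of smooth convex interpolation [17].

*Lemma 2:* Let each $\nabla f_i$ be $M$-Lipschitz, and let $\mathcal P$ be a partition of $\mathcal V$ into good sets. There is a $\frac\mu2$-strongly convex $\Phi$ with $(9M^2/\mu)$-Lipschitz gradient such that

$$\|\nabla f(x)-\nabla\Phi(x)\|^2\le\frac{100M^4}{\mu^2}\sum_{S\in\mathcal P}\sum_{i\in S}\|x_i-\bar x_S\|^2,\tag{17}$$

where $\bar x_S$ is the average of $x_i$ over $S$.

*Proof 3:* Let $\mathcal U$ be the subspace of vectors that are constant on each $S\in\mathcal P$, and let $h=f-\frac\mu4\|\cdot\|^2$. Then $h$ is $\frac\mu2$-strongly convex on $\mathcal U$, and its full gradient is $2M$-Lipschitz. With $\Lambda_0=8M^2/\mu$, it follows for $y,y'\in\mathcal U$ that

$$h(y)-h(y')-\nabla h(y')^T(y-y')\ge\frac{\|\nabla h(y)-\nabla h(y')\|^2}{2\Lambda_0}.\tag{18}$$

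For $p\in\mathbf R^{Nn}$ define

$$\Gamma(p)=\sup_{y\in\mathcal U}\Big\{p^Ty-h(y)+\frac{\|p-\nabla h(y)\|^2}{2\Lambda_0}\Big\}.$$

This function is lower semicontinuous and $\Lambda_0^{-1}$-strongly convex. By (18), the supremum at $p=\nabla h(y')$ is attained at $y=y'$. Hence $\Gamma$ is proper and $y'\in\partial\Gamma(\nabla h(y'))$. Its conjugate $\Gamma^*$ is therefore convex with $\Lambda_0$-Lipschitz gradient, and $\nabla\Gamma^*=\nabla h$ on $\mathcal U$.

Take $\Phi=\Gamma^*+\frac\mu4\|\cdot\|^2$. The map $\nabla f-\nabla\Phi$ is $(10M^2/\mu)$-Lipschitz and vanishes on $\mathcal U$, which gives (17). ∎

*Lemma 3:* Let Assumptions 1 and 2 hold. Either let $\mathcal G$ be arbitrary and set $D=1$, or let $\mathcal G$ be a $D$-grid. On $\mathcal A$ there is a $(\mu/2,9M^2/\mu)$-certificate $b$. If $q>4/D$, it can be chosen so that $\mathbb E_{\mathcal A}\|b\|^2\le CN$, where $C$ depends only on $M,\mu,K,q,D$.

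*Proof 4:* We use a nested family $\mathcal H$ of sets, running from $\mathcal V$ down to the singletons. For an arbitrary graph, number the agents as in Lemma 1 and halve $\{1,\dots,N\}$ repeatedly into intervals whose sizes differ by at most one. For a grid, use the dyadic subcubes. Every nonsingleton $S\in\mathcal H$ has at most $2^D$ children, each of size between $3^{-D}|S|$ and $\frac23|S|$.

To each $S\in\mathcal H$ we attach $b^S\ge0$ such that

$$\sum_{i\in S}\|x_i-\bar x_S\|^2\le x^T\mathcal L_{b^S}x,\qquad\|b^S\|^2\le C|S|^{1+4/D}.\tag{19}$$

For an interval, the left side of the first inequality is at most $|S|^2\sum_{i,i+1\in S}\|x_{i+1}-x_i\|^2$. So we let $b_l^S$ be $3|S|^2$ times the number of uses of $l$ by the corresponding walks. For a cube, the algebraic connectivity is at least $|S|^{-2/D}$, so we put $b_l^S=|S|^{2/D}$ on its internal edges. For disjoint sets $S$, each edge lies in the support of at most two of the $b^S$.

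On $\mathcal A$, take for each agent the smallest good member of $\mathcal H$ containing it. The maximal sets among these form a partition $\mathcal P$ into good sets. By Lemma 2 and (19), $b=(100M^4/\mu^2)\sum_{S\in\mathcal P}b^S$ is a certificate, and $\|b\|^2\le C\sum_{S\in\mathcal P}|S|^{1+4/D}$.

A nonsingleton $S$ can belong to $\mathcal P$ only if one of its children is not good. This has probability at most $C|S|^{-q}$. Hence

$$\mathbb E_{\mathcal A}\|b\|^2\le CN+C\sum_{i=1}^N\ \sum_{S\in\mathcal H:\,i\in S}|S|^{4/D-q}.$$

The sizes in each inner sum grow geometrically, so that sum is bounded when $q>4/D$. ∎

The scalability result now follows.

*Theorem 2:* Let Assumptions 1 and 2 hold. Suppose that $q>4$, or that $\mathcal G$ is a $D$-grid and $q>4/D$. Put $\bar d=N^{-1}\mathbb E\int_0^\infty\|d\|^2$. On $\mathcal A$, the algorithm (2)–(4) has no Zeno behavior and $x(t)\to x^*$. Moreover,

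$$\frac1N\mathbb E_{\mathcal A}\|c(\infty)\|^2\le C(1+\bar d),\tag{20}$$

and, for every $T>0$,

$$\frac1{NT}\mathbb E_{\mathcal A}\int_0^T\|x-x^*\|^2\le\frac{C(1+\bar d)}T+\frac CN\sum_{j=2}^N\frac1{1+T\lambda_j}\le\frac{C(1+\bar d)}T+\frac{2C}{\sqrt T}.\tag{21}$$

If $\tau>0$, agent $i$ broadcasts at most $1+T/\tau_i$ times in any interval of length $T$, and

$$\frac1N\mathbb E_{\mathcal A}\sum_i\tau_i^{-1}\le C(1+\bar d).\tag{22}$$

The constant $C$ depends only on $M,\mu,K,q,\varsigma,\Delta$, the design constants, and $D$ in the grid case.

*Proof 5:* Let $g^\circ=\nabla f(\mathbf 1_N\otimes s^\circ)$. On $\mathcal A$, strong convexity gives $\mu N\|s^*-s^\circ\|\le\|\sum_ig_i^\circ\|$. By Assumption 2,

$$\mathbb E_{\mathcal A}\big[N\|s^*-s^\circ\|^2\big]\le\frac{\varsigma^2}{\mu^2},\qquad\mathbb E_{\mathcal A}\|g-g^\circ\|^2\le\frac{M^2\varsigma^2}{\mu^2}.$$

With the certificate of Lemma 3, we get $\mathbb E_{\mathcal A}\Xi\le CN(1+\bar d)$. Theorem 1 then gives all claims except (21).

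The $N\times N$ matrix $R_T=(I+T\mathcal L)^{-1}-\mathbf 1_N\mathbf 1_N^T/N$ is positive semidefinite, with trace $\sum_{j\ge2}(1+T\lambda_j)^{-1}$. Since $\sum_ig_i=0$,

$$g^T(I+T\mathcal L)^{-1}g=g^TR_Tg\le2(g^\circ)^TR_Tg^\circ+2\operatorname{tr}(R_T)\|g-g^\circ\|^2.$$

By orthogonality, $\mathbb E[(g^\circ)^TR_Tg^\circ]\le\varsigma^2\operatorname{tr}R_T$. The first inequality in (21) now follows from (8). The second follows from Lemma 1:

$$\frac1N\operatorname{tr}R_T\le\int_0^\infty\frac{dt}{1+\frac23Tt^2}\le\frac2{\sqrt T}.\qquad∎$$

*Remark 2:* By Jensen's inequality, (21) also bounds the mean-square error of the running averages $T^{-1}\int_0^Tx_i$. On a vertex-transitive graph with independent, identically distributed agent data, symmetry turns (20)–(22) into bounds for each agent and its incident edges. The linear dependence on the disturbance energy in (8) is an $L^2$-gain bound, with a bias term, whose gain is independent of $N$.

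The next theorem shows that the condition on $q$ cannot be weakened.

*Theorem 3:* Fix $D\ge1$ and the design constants, and let $d=0$. On every sufficiently large $D$-grid there are scalar quadratic costs and initial states that satisfy Assumption 2 with $q=4/D$, $M=\varsigma=1$, $\mu=1/2$ and an absolute constant $K$, and for which the following hold with $\gamma>0$ independent of $N$.

i) The algorithm (2)–(4) has $N^{-1}\mathbb E_{\mathcal A}\|c(\infty)\|^2\ge\gamma(\log N)^{1/3}$.

ii) Let $b\ge0$ be constant gains, which may depend on all the costs. If, on $\mathcal A$, the flow

$$\dot x=-\nabla f(x)-\mathcal L_bx-v,\qquad\dot v=\mathcal L_bx\tag{23}$$

has no exponentially growing solution, then $N^{-1}\mathbb E_{\mathcal A}\|b\|^2\ge\gamma\log N$.

*Proof 6:* Let $J$ be an integer to be chosen. For $r=2,4,\dots,2^J$, mark each dyadic cube of side $r$ independently with probability $r^{-4}$. If agent $i$ lies in no marked cube, set $f_i(s)=s^2/2$ and $x_i(0)=0$. Otherwise set $f_i(s)=-s^2/2$ and $x_i(0)=r^2/\sqrt J$, where $r$ is the side of the largest marked cube containing $i$. Parts i) and iii) of Assumption 2 hold with $s^\circ=0$.

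A set $S$ is good unless more than a quarter of it is covered by marked cubes. Call a cube $Q$ heavy if $|Q\cap S|>|S|/32$. There are fewer than 32 heavy cubes of each side, and their sides exceed $(|S|/32)^{1/D}$. The probability that one of them is marked is thus at most $64(32/|S|)^{4/D}$.

Let $Y$ be the sum of $|Q\cap S|$ over the other marked cubes. It is a sum of independent terms with values in $[0,|S|/32]$, with $\mathbb EY\le|S|/15$ and

$$\operatorname{Var}Y\le\sum_rr^{-4}|S|\min\{r^D,|S|\}\le|S|^{2-1/D}\sum_rr^{-3}\le|S|^{2-1/D}.$$

For independent terms in $[0,y_0]$ with total variance at most $V_0$, Bennett's inequality [18] implies $\mathbb P\{Y-\mathbb EY\ge t\}\le(eV_0/(ty_0))^{t/y_0}$. Taking $t=|S|/8$ gives $\mathbb P\{Y>|S|/4\}\le(256e)^4|S|^{-4/D}$. This proves part ii) of Assumption 2 with an absolute $K\ge1$.

Choose the largest $J$ such that $KN^{-4/D}\le2^{-4J}/4$. Then $J$ is of order $\log N$, and $2^J$ is at most the side of the grid. For each dyadic cube $Q$ of side $r\in\{2,\dots,2^J\}$,

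$$\mathbb P\big(\mathcal A\cap\{Q\text{ is a maximal marked cube}\}\big)\ge\tfrac{14}{15}r^{-4}-KN^{-4/D}\ge\tfrac12r^{-4}.\tag{24}$$

Work on this event, and let $\gamma$ denote positive constants independent of $r$ and $N$. Let $\omega_i$ be the $\ell^\infty$-distance from $i$ to $\mathbf Z^D\setminus Q$. Let $\mathcal E_Q$ be the set of at most $2Dr^D$ edges that meet $Q$. Then $B^T\omega$ is supported on $\mathcal E_Q$ with entries bounded by one, and

$$\sum_i\omega_i\ge\gamma r^{D+1},\qquad\|\omega\|^2\ge\gamma r^{D+2}.$$

i) By Lemma 3 and the proof of Theorem 1, $x$ and $v$ are bounded. Since $f_i(s)=-s^2/2$ on $Q$, we have $\frac d{dt}(e^{-t}\omega^Tx)=-e^{-t}\omega^T(u+v)$. Integrating, and using $\dot v=u$ and $v(0)=0$,

$$\omega^Tx(0)=2\int_0^\infty e^{-t}\omega^Tu\le\sqrt2\sum_{l\in\mathcal E_Q}\Big(\int_0^\infty c_l^2\delta_l^2\Big)^{1/2}\le\sqrt{\frac2{3k}}\sum_{l\in\mathcal E_Q}c_l(\infty)^{3/2}.$$

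The left side is at least $\gamma r^{D+3}/\sqrt J$. Hölder's inequality gives

$$\sum_{l\in\mathcal E_Q}c_l(\infty)^2\ge\gamma r^{D+4}J^{-2/3}.$$

There are $Nr^{-D}$ cubes of side $r$, and each edge meets at most two maximal marked cubes. Summing over the $J$ scales with (24) gives $\mathbb E_{\mathcal A}\|c(\infty)\|^2\ge\gamma NJ^{1/3}$.

ii) Let $H$ be the Hessian of $f$. The symmetric matrix $\zeta^2I+\zeta H+(\zeta+1)\mathcal L_b$ is positive definite for large $\zeta$. If it has a nonzero null vector $x_0$ for some $\zeta>0$, then $x=e^{\zeta t}x_0$, $v=\zeta^{-1}e^{\zeta t}\mathcal L_bx_0$ is a growing solution of (23). It is therefore positive definite for all $\zeta>0$.

Testing it with $\omega$ at $\zeta=1/2$ gives

$$\sum_{l\in\mathcal E_Q}b_l\ge\omega^T\mathcal L_b\omega\ge\frac{\|\omega\|^2}6\ge\gamma r^{D+2}.\tag{25}$$

Thus $\sum_{l\in\mathcal E_Q}b_l^2\ge\gamma r^{D+4}$, and the same summation gives $\mathbb E_{\mathcal A}\|b\|^2\ge\gamma NJ$. ∎

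*Remark 3:* Assumption 2 with exponent $4/D$ implies it with every smaller exponent. Hence a bound of the form (20) holds for all instances of Assumption 2 on $D$-grids if and only if $q>4/D$. Since 1-grids are paths, it holds on all bounded-degree graphs if and only if $q>4$.

We finally compare the adaptive algorithm with fixed ones. Take $n=1$. A *fixed linear algorithm* has the form

$$\chi^+=\mathsf A(\mathcal L)\chi+\mathsf B(\mathcal L)\nabla f(x),\qquad x=\mathsf C(\mathcal L)\chi,\qquad\chi(0)=0,\tag{26}$$

where $\chi^+$ means $\dot\chi(t)$ or $\chi(t+1)$. The real matrices $\mathsf A(\lambda),\mathsf B(\lambda),\mathsf C(\lambda)$ are continuous on $[0,2\Delta]$ and do not depend on the graph. Each of their entries is evaluated at $\mathcal L$ by functional calculus. The number of states per agent is any fixed integer.

This class is modeled on the canonical form of [19]. It contains the flow (23) with a common gain. It also contains gradient tracking, EXTRA and NIDS with constant parameters, a mixing matrix that is a fixed polynomial in $\mathcal L$, and any fixed number of mixing rounds per step.

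Call (26) *admissible* for a family of graphs if, on each graph of the family and with all costs equal to $(s-1)^2/2$, it has no exponentially growing mode and $x_i(t)\to1$. A family is *hyperfinite* if for each $\epsilon>0$ there is $n_\epsilon$ such that every member splits into components of size at most $n_\epsilon$ after deletion of at most $\epsilon N$ edges. Grids of fixed dimension are hyperfinite, as are bounded-degree planar graphs [20], including rings and trees.

*Theorem 4:* Let (26) be admissible for a hyperfinite family satisfying Assumption 1. Fix $\beta>0$ and $p\in(0,1)$. Let $f_i(s)=h_is^2/2-\alpha_is$, where $h_i=-\beta$ with probability $p$ and $h_i=1$ otherwise, the $\alpha_i$ are standard Gaussian, and all these variables are independent. There is $\gamma>0$ such that, on every graph of the family, $x(t)$ is unbounded with probability at least $1-e^{-\gamma N}$.

*Proof 7:* Put $\zeta_c=0$ in continuous time and $\zeta_c=1$ in discrete time. Let $\Sigma\subseteq[0,2\Delta]$ be the closure of the union of the Laplacian spectra of the family. By admissibility and continuity, $\mathsf A+\mathsf B\mathsf C$ has no exponentially growing mode at any $\lambda\in\Sigma$. Hence

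$$G(\zeta,\lambda)=-\mathsf C(\lambda)\big(\zeta I-\mathsf A(\lambda)-\mathsf B(\lambda)\mathsf C(\lambda)\big)^{-1}\mathsf B(\lambda)$$

is real and continuous on $(\zeta_c,\infty)\times\Sigma$, and tends to zero uniformly as $\zeta\to\infty$.

For the identical costs $(s-1)^2/2$, the output $x_i(t)$ is the unit step response of $G(\cdot,0)$. It tends to one, so the final value theorem gives $G(\zeta,0)\to1$ as $\zeta\downarrow\zeta_c$. Choose $\zeta_0>\zeta_c$ with $(1+\beta)G(\zeta_0,0)>1$. By continuity and compactness, there are $\gamma_0,C_0>0$ such that

$$(1+\beta)G(\zeta_0,\lambda)\ge1+\gamma_0-C_0\lambda,\qquad\lambda\in\Sigma.\tag{27}$$

Put $\epsilon=\gamma_0/(2C_0)$, and call a set $S$ thin if at most $\epsilon|S|$ edges leave it. Delete at most $\epsilon N/4$ edges to obtain components of size at most $n_0=n_{\epsilon/4}$. The components that are not thin cover at most $N/2$ agents, so at least $N/(2n_0)$ components are thin. With probability at least $1-\exp(-p^{n_0}N/(2n_0))$, some thin component $S$ consists entirely of agents with $h_i=-\beta$. Fix such a realization of $h$.

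Let $\Pi$ be the coordinate projection onto the agents with $h_i=-\beta$. Consider the symmetric matrix $(1+\beta)\Pi G(\zeta,\mathcal L)\Pi$. At $\zeta=\zeta_0$, its Rayleigh quotient at $\mathbf 1_S$ is at least $1+\gamma_0-C_0\epsilon>1$, by (27). The matrix tends to zero as $\zeta\to\infty$. Its largest eigenvalue thus equals one at some $\zeta_1>\zeta_0$. Writing $G_1=G(\zeta_1,\mathcal L)$, we obtain $\omega\ne0$, depending only on $h$, with

$$\omega=(1+\beta)\Pi G_1\omega.\tag{28}$$

Suppose that $x(t)$ is bounded, and let $\hat x$ be its Laplace transform, or its $z$-transform, at $\zeta_1$. Since $\nabla f(x)=x-(1+\beta)\Pi x-\alpha$, (26) gives

$$\hat x=G_1\big((1+\beta)\Pi\hat x+a_1\alpha\big),$$

where $a_1>0$ is the transform of the unit step. Multiplying by $\omega^T$ and using (28) yields $(G_1\omega)^T\alpha=0$. But $G_1\omega\ne0$ by (28), and $\alpha$ is independent of $h$. This equality therefore has probability zero. ∎

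*Remark 4:* The mechanism is the rare-region effect of the parabolic Anderson model [21], and the reduction to a symmetric eigenvalue problem follows the Birman–Schwinger principle. The fragility in [11] is different: it occurs for identical agents and particular consensus protocols. Theorem 4 does not cover diminishing step sizes, parameters retuned with $N$, or parameters that depend on the individual costs.

## IV. ANALYTICAL EXAMPLES

*Example 1:* Let the costs be drawn independently from a fixed distribution on a finite list of functions with $M$-Lipschitz gradients, and let the initial states be uniformly bounded. Suppose that the mean cost is $2\mu$-strongly convex, with minimizer $s^\circ$. No function in the list has to be convex.

A set $S$ is good whenever its empirical frequencies are within $\ell^1$-distance $\mu/M$ of the true ones. By Hoeffding's inequality, this fails with probability exponentially small in $|S|$. Assumption 2 thus holds for every $q$, and Theorem 2 applies on every connected graph of bounded degree.

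*Example 2:* Take the costs of Theorem 4 with $p(1+\beta)<1$ and $x(0)=0$. Hoeffding's inequality again gives Assumption 2 for every $q$, with $\mu=(1-p(1+\beta))/2$. On a large ring, the adaptive algorithm with $\tau>0$ satisfies (20)–(22), while each admissible fixed linear algorithm diverges with probability tending to one.

Retuning (23) with $N$ does not restore a bounded common gain. For $\beta=1$, the ring contains a run of concave agents of length $r\ge\frac12\log_{1/p}N$ with probability tending to one. The test used in (25) then forces any stabilizing common gain to be at least of order $(\log N)^2$.

*Example 3:* Let $f_i(s)=(s-\alpha_i)^2/2$ with independent standard Gaussian $\alpha_i$, and run (23) from the origin with unit gains. A mode with eigenvalue $\lambda\in(0,1)$ evolves as a standard Gaussian multiple of $(e^{-\lambda t}-e^{-t})/(1-\lambda)$. On a ring with $1\ll T\ll N^2$, a fraction of order $T^{-1/2}$ of the modes has $0<\lambda\le1/T$. The time-averaged mean-square error is therefore at least of order $T^{-1/2}$. In this regime, (21) matches the order that the flow attains with convex costs and continuous communication. We do not claim that this rate is optimal among all algorithms.

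## V. CONCLUSIONS

For smooth random costs satisfying Assumption 2 on bounded-degree graphs, edge-adaptive event-based optimization has gains and errors that are bounded on average independently of the network size, provided that $q>4$ and the global average cost is $\mu$-strongly convex. A local waiting rule gives the same property for the broadcast rate. The exponent is sharp for the gains and becomes $4/D$ on $D$-grids. Admissible fixed linear algorithms fail on hyperfinite families even for independent costs. Directed graphs, switching graphs, and bounds for individual edges without symmetry remain open.
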